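# Exact Penalization for Rank Constrained Problems with Linear Constraints, without Lipschitz Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a rank constraint can be replaced by a penalty on the trailing singular values if the matrix also satisfies linear constraints. Known results for the partial nuclear norm rely on a Lipschitz error bound, which can fail for a single linear equation. We show that for smooth objectives a negative curvature condition can take its place. Above an explicit penalty parameter, the two problems then have the same global minimizers, and the same local minimizers in any given bounded region. In the low-rank regime, Gaussian constraints satisfy the condition with high probability, simultaneously for all right-hand sides, when their number is up to $1-o(1)$ times the dimension of the set of rank-$r$ matrices. This count is optimal. We also treat sparse entry constraints, including those on correlation matrices, and show that objectives of Hölder smoothness $\gamma\in(0,2]$ call for regularizers that grow at least like $t^{\gamma/2}$ near zero. Finally, on a random linear system, every local minimizer of a suitable partial nuclear norm has asymptotically minimal rank, whereas the full nuclear norm misses this rank by an unbounded factor.

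**Keywords:** rank constraint, partial regularization, exact penalty, error bound, random constraints.

**AMS subject classifications:** 60B20, 65K05, 90C26, 90C30

## 1 Introduction

Matrix completion, system identification and the calibration of correlation matrices all ask for a low-rank matrix that satisfies linear constraints (e.g., see [7, 14]). Such tasks take the form

$$\min_X\{g(X):\ \operatorname{rank}(X)\le r,\ X\in\mathcal X\},\tag{1}$$

$$\mathcal X=\{X\in\mathcal K:\ \mathcal A(X)\in\mathcal D\}\neq\emptyset.\tag{2}$$

Here $\mathcal K$ is $\mathbb R^{m\times n}$ or the positive semidefinite cone $\mathbb S^n_+$, $\mathcal A$ is a linear map into $\mathbb R^\ell$, and $\mathcal D$ is any closed set. Equations, inequalities and bounds on a residual are all included.

A widely used approach to (1) penalizes only the trailing singular values:

$$\min_{X\in\mathcal X}\ g(X)+\lambda\sum_{i>r}\phi(\sigma_i(X)).\tag{3}$$

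Throughout, $\phi$ is non-decreasing, $\phi(0)=0$, and $\phi(t)>0$ for $t>0$. Standard choices are the $\ell_1$, $\ell_p$, Log, Capped-$\ell_1$, MCP and SCAD regularizers listed in [10]. The choice $\phi(t)=t$ gives the partial nuclear norm $T(X)=\sum_{i>r}\sigma_i(X)$.

Lu, Li and Xiang [10] proved that (3) is an exact reformulation of (1) when $\mathcal X$ is closed under truncation of the singular value decomposition (SVD) and $g$ has a modulus of continuity matching $\phi$. They also showed that local minimizers of (1) remain local minimizers of (3). Linear constraints almost always destroy this closure property. Exactness for other sets was obtained by Bi and Pan [4], Liu et al. [9], and Qian, Pan and Liu [13]. To our knowledge, all existing exactness theorems for $T$ concern sets that admit a Lipschitz error bound

$$\operatorname{dist}(X,\mathcal F)\le C\,T(X),\qquad X\in\mathcal X,\tag{4}$$

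at least locally, where $\mathcal F$ is the feasible set of (1). For general linear equations, Chen, Sun and Zhang [6] obtained a Hölder bound whose exponent is exponentially small in the dimensions. The recent penalty method of Wang, Xiao and Liu [17] assumes a transversality condition. The known equivalence of local minimizers [4, Theorem 3.1] applies to points already known to be feasible, so it does not exclude local minimizers of (3) with rank above $r$.

In this paper we prove exactness for large classes of linear constraints on which (4) can fail. Let $d$ be the dimension of the set of rank-$r$ matrices in $\mathcal K$. Our results are as follows.

(i) **Random constraints.** Let $\mathcal A$ be Gaussian and $\ell\le(1-\epsilon)d$, where $\epsilon$ may tend to zero in the low-rank regime. With high probability, the following holds for all $\mathcal D$, all $g$ with $L$-Lipschitz gradient, and all $X\in\mathcal X$. If $\phi(t)=t$ and
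$$\lambda>C\,\frac{\sqrt r}{\epsilon}\,\big(\|\nabla g(X)\|+L\|X\|\big),$$
then $X$ is a local minimizer of (3) if and only if it is a local minimizer of (1). The constant $C$ is absolute. Global minimizers also agree for coercive $g$. No such theorem holds for $\ell>d$ (Theorems 2.1, 2.3 and 4.1, and Remark 3).

(ii) **Structured constraints.** The same conclusions hold, with other constants, for any pattern of fewer than $r/2$ constrained entries per row and column. They also hold for the correlation matrix problem of Gao and Sun [7] with sparse entry constraints, above a rank that does not depend on $n$ (Proposition 3.3 and Theorem 3.4).

(iii) **The choice of regularizer.** It was suggested in [10] that the objective should guide the choice of $\phi$. We find the precise rule for these constraints. Exactness for objectives of Hölder smoothness $\gamma\in(0,2]$ holds if $\liminf_{t\downarrow0}\phi(t)/t^{\gamma/2}>0$, and in general only then (Theorems 2.3 and 3.5).

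(iv) **Partial versus full regularization.** On a random linear system, local minimization of $T$ finds solutions of asymptotically minimal rank. Nuclear norm minimizers have rank larger by an unbounded factor (Theorem 4.4).

Two ideas come from elsewhere. Using the index of a second derivative when the first derivative degenerates is classical in the theory of abnormal extremals [1, 3], and Lemma 3.1 uses the penalty technique of that theory. Negative curvature holding uniformly over a random landscape was used by Montanari and Subag [11] to solve $d-O(\sqrt{d\log d})$ random homogeneous polynomial equations in $d$ variables. Here it must also be uniform over all multipliers and over arbitrarily ill-conditioned matrices. For comparison, the deterministic low-rank theory of semidefinite programs [5, 12] allows about $r^2/2$ constraints, whereas $d$ is of order $rn$. That theory gives global optimality for linear objectives, which we do not claim.

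Section 2 derives exactness from a descent property. Section 3 derives this property from curvature and treats structured constraints. Section 4 treats Gaussian constraints, and Section 5 concludes.

### 1.1 Notations

We treat two cases together, always with $1\le r<m\le n$.

- In the *rectangular case*, $\mathcal K=\mathbb E=\mathbb R^{m\times n}$ and $d=r(m+n-r)$.
- In the *semidefinite case*, $m=n$, $\mathbb E=\mathbb S^n$, $\mathcal K=\mathbb S^n_+$ and $d=rn-r(r-1)/2$.

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For vectors, $\|\cdot\|$ is the Euclidean norm. Distances, Lipschitz constants and closed balls $\mathcal B(X;\rho)$ refer to the Frobenius norm. We write $\Phi(X)=\sum_{i>r}\phi(\sigma_i(X))$, and $\mathbf E$ and $\mathbf P$ for expectation and probability.

For $\gamma\in(0,1]$, the class $\mathscr H^\gamma$ consists of the functions on $\mathbb E$ that are $\gamma$-Hölder on bounded sets. For $\gamma\in(1,2]$, it consists of the differentiable functions whose gradient is $(\gamma-1)$-Hölder on bounded sets. We call $g$ *smooth* if $g\in\mathscr H^2$. In that case $L_g(X)$ is the infimum of the Lipschitz constants of $\nabla g$ over neighborhoods of $X$. We call $g$ *coercive* if its sublevel sets in $\mathcal X$ are bounded.

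## 2 Some general penalization results

In this section $\mathcal X$ may be any nonempty closed subset of $\mathbb E$. Given $\kappa\in(0,1]$ and a smooth $g$, put

$$\Lambda_g(X)=\frac2\kappa\big(\|\nabla g(X)\|+L_g(X)\|X\|\big).$$

This function is upper semicontinuous and bounded on bounded sets. The following property of $\mathcal X$ will be verified in Sections 3 and 4.

**Assumption 1.** *For every smooth $g$, every $X\in\mathcal X\setminus\mathcal F$ and every $\mu>\Lambda_g(X)$, each neighborhood of $X$ contains an $X'\in\mathcal X$ such that, for some $t\in[0,1]$,*

$$\sigma_i(X')\le(1-t)\sigma_i(X)\quad\forall i>r,\qquad g(X')<g(X)+\mu t\,T(X).\tag{5}$$

We begin with local minimizers.

**Theorem 2.1.** *Suppose that Assumption 1 holds, $g$ is smooth, $X^*\in\mathcal X$, $M>0$ and $\lambda M>\Lambda_g(X^*)$.*

*(i) If $X^*$ is a local minimizer of (1) and $\phi(t)\ge Mt$ for small $t$, then $X^*$ is a local minimizer of (3).*

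*(ii) If $X^*$ is a local minimizer of (3) and $\phi(t)-Mt$ is non-decreasing on $[0,\sigma_{r+1}(X^*)]$, then $\operatorname{rank}(X^*)\le r$ and $X^*$ is a local minimizer of (1).*

*Proof.* Let $\mu=\lambda M$.

(i) It suffices to show that $X^*$ locally minimizes $g+\mu T$ on $\mathcal X$. Choose $\rho>0$ such that $X^*$ minimizes $g$ on $\mathcal F\cap\mathcal B(X^*;2\rho)$ and $\sup\Lambda_g<\mu$ on this ball. For small $\eta>0$, the smooth function
$$\tilde g=g+\eta\operatorname{dist}(\cdot,\mathcal B(X^*;\rho))^2$$
also satisfies $\Lambda_{\tilde g}<\mu$ on the ball. The compact set
$$\{X\in\mathcal X:\ \|X-X^*\|_F=2\rho,\ \tilde g(X)\le g(X^*)\}$$
does not meet $\mathcal F$. Hence $T>t_0$ on it for some $t_0>0$.

Let $\hat X$ minimize $\tilde g+\mu T$ over $\{X\in\mathcal X\cap\mathcal B(X^*;2\rho):T(X)\le t_0\}$. The minimum is at most $g(X^*)$, so $\hat X$ lies in the interior of the ball. If $\hat X\notin\mathcal F$, then (5) for $\tilde g$ gives a nearby point with no larger $T$ and smaller $\tilde g+\mu T$, a contradiction. Thus $\hat X\in\mathcal F$, and the minimum equals $g(X^*)$. Near $X^*$ we have $\tilde g=g$ and $T\le t_0$, which proves (i).

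(ii) If $X^*\notin\mathcal F$, the points $X'$ in (5) satisfy $\Phi(X')\le\Phi(X^*)-Mt\,T(X^*)$. They therefore have a smaller objective value in (3), a contradiction. So $X^*\in\mathcal F$, and the two objectives agree on $\mathcal F$. ∎

The next result is our substitute for (4). A point of $\mathcal X$ may be at distance of order $\sqrt{T(X)}$ from $\mathcal F$. It can nevertheless be rounded at random into $\mathcal F$ with bias and variance both of order $T(X)$.

**Theorem 2.2.** *Suppose that Assumption 1 holds. Let $X\in\mathcal X\setminus\mathcal F$, $\mu=23/\kappa$ and $R=\|X\|+\mu T(X)$. There is a random matrix $Y$ with finitely many values, all in $\mathcal F\cap\mathcal B(X;2R)$, such that*

$$\|\mathbf EY-X\|_F+\frac1R\,\mathbf E\|Y-X\|_F^2\le\mu\,T(X).\tag{6}$$

*In particular, $\mathcal F\ne\emptyset$, and $\operatorname{dist}(X,\mathcal F)\le\sqrt{\mu\|X\|T(X)}+\mu T(X)$ for all $X\in\mathcal X$.*

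*Proof.* For $\|W\|_F\le1$, let $g(Y)=\langle W,Y-X\rangle+\|Y-X\|_F^2/R$, and let $Y$ minimize $g+\mu T$ on $\mathcal X$. Then $g(Y)\le\mu T(X)\le R$, which gives $\|Y-X\|_F\le2R$. Hence $\|\nabla g(Y)\|\le5$ and $L_g(Y)\|Y\|\le6$, so $\Lambda_g(Y)\le22/\kappa<\mu$. By Theorem 2.1(ii), $Y$ belongs to $\mathcal F_0=\mathcal F\cap\mathcal B(X;2R)$.

Let $\mathcal G$ be the convex hull of the compact set $\{(Y-X,\|Y-X\|_F^2/R):Y\in\mathcal F_0\}$. We have shown that
$$\max_{\|W\|_F\le1}\ \min_{(H,v)\in\mathcal G}\ \langle W,H\rangle+v\le\mu T(X).$$
The minimax theorem gives $(H,v)\in\mathcal G$ with $\|H\|_F+v\le\mu T(X)$, which is (6). ∎

We now turn to global minimizers.

**Theorem 2.3.** *Suppose that Assumption 1 holds and $g$ is continuous and coercive. Let $g^*$ be the optimal value of (1) and $\mathcal C=\{X\in\mathcal X:g(X)\le g^*\}$. Problems (1) and (3) have the same global minimizers in each of the following cases.*

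*(i) $g$ is smooth, $\phi(t)\ge Mt$ on $[0,\max_{\mathcal C}\|X\|]$ for some $M>0$, and $\lambda M>\sup_{\mathcal C}\Lambda_g$.*

*(ii) $g\in\mathscr H^\gamma$ for some $\gamma\in(0,2]$, $\lambda$ is sufficiently large, and*

$$\liminf_{t\downarrow0}\ \phi(t)/t^{\gamma/2}>0.\tag{7}$$

*Proof.* It suffices to show that $g+\lambda\Phi>g^*$ on $\mathcal C\setminus\mathcal F$.

(i) The function $g+\lambda MT$ attains its minimum over $\mathcal X$, and all its minimizers lie in $\mathcal C$. They are feasible by Theorem 2.1(ii). Hence $g+\lambda\Phi\ge g+\lambda MT>g^*$ on $\mathcal C\setminus\mathcal F$.

(ii) For $X\in\mathcal C\setminus\mathcal F$, take $Y$ from Theorem 2.2. All these matrices lie in one bounded set. By the Hölder property, Jensen's inequality and (6),
$$g^*\le\mathbf Eg(Y)\le g(X)+C\|\mathbf EY-X\|_F+C\,\mathbf E\|Y-X\|_F^\gamma\le g(X)+C'T(X)^{\gamma/2}.$$
By (7) and the monotonicity of $\phi$,
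$$T(X)^{\gamma/2}\le\sum_{i>r}\sigma_i(X)^{\gamma/2}\le C''\Phi(X).$$
The constants do not depend on $X$, so any $\lambda>C'C''$ works. ∎

For strongly convex objectives, one parameter serves all local minimizers, even if $\mathcal X$ is unbounded.

**Corollary 2.4.** *Suppose that Assumption 1 holds, $\mathcal X$ is convex, $g$ is strongly convex with Lipschitz gradient, and $\phi(t)=t$. For all sufficiently large $\lambda$, problems (1) and (3) have the same local minimizers.*

*Proof.* Fix $X^0\in\mathcal X$. Since $T$ is the nuclear norm distance to the matrices of rank at most $r$,
$$T((1-s)X+sX^0)\le T(X)+s\|X^0\|_*\qquad\forall s\in[0,1].$$
A local minimizer $X$ of (3) thus satisfies $\langle\nabla g(X),X-X^0\rangle\le\lambda\|X^0\|_*$. Strong convexity gives $\|X\|_F\le C(1+\sqrt\lambda)$, and hence $\Lambda_g(X)\le C'(1+\sqrt\lambda)$. For large $\lambda$, Theorem 2.1(ii) therefore applies to every local minimizer of (3).

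A local minimizer $X$ of (1) is a local minimizer of (3) with parameter $\Lambda_g(X)+1$. So $\Lambda_g(X)\le C'(1+\sqrt{\Lambda_g(X)+1})$. This bounds $\Lambda_g(X)$ uniformly, and Theorem 2.1(i) completes the proof. ∎

**Remark 1.** Theorems 2.1(i) and 2.3(i) apply to all six regularizers named in Section 1. Theorem 2.1(ii) applies to $\ell_1$, $\ell_p$ and Log. It applies to the other three when $\sigma_{r+1}(X^*)$ lies below the point at which they become constant.

## 3 Exact penalization under a curvature condition

From now on $\mathcal X$ has the form (2). Let $Y\in\mathcal K$ have rank $r$ and thin SVD $U\Sigma V^T$. Put $P=U\Sigma^{1/2}$ and $Q=V\Sigma^{1/2}$. A *flex* at $Y$ is a pair $(\dot P,\dot Q)$ such that
$$\mathcal A(\dot PQ^T+P\dot Q^T)=0.$$
In the semidefinite case we take $V=U$ and require $\dot Q=\dot P$. A flex is *normalized* if $\|\dot P\|_F^2+\|\dot Q\|_F^2\le2$.

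**Assumption 2.** *For every $Y\in\mathcal K$ of rank $r$ and every $Z\in\operatorname{range}(\mathcal A^*)$, some normalized flex at $Y$ satisfies*
$$\langle Z,\dot P\dot Q^T\rangle\le-\kappa\|Z\|.$$

This condition involves neither $g$ nor $\mathcal D$. The next lemma shows that a failure of (5) produces large multipliers whose curvature is bounded below.

**Lemma 3.1.** *Let $g$ be smooth, $X\in\mathcal X\setminus\mathcal F$ and $\mu>0$. Suppose that some neighborhood of $X$ contains no $X'\in\mathcal X$ satisfying (5) for any $t\in[0,1]$. Let the segment $[X,X^0]$ lie in $\mathcal X$, and put*
$$\beta_0=\|\nabla g(X)\|,\qquad\beta=\beta_0+2L_g(X)\|X\|.$$
*Then there are rank-$r$ matrices $Y_j\in\mathcal K$ and matrices $Z_j\in\operatorname{range}(\mathcal A^*)$ such that, as $j\to\infty$,*

*(a) $\|Z_j\|\ge\mu-\beta_0-o(1)$;*

*(b) $\langle Z_j,\dot P\dot Q^T\rangle\ge-\beta-o(1)$, uniformly over the normalized flexes at $Y_j$;*

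*(c) $\langle Z_j,X^0\rangle\le\beta_0\|X\|_*+o(1+\|Z_j\|)$.*

*Proof.* Write $X=Y+E$, where $Y$ is a rank-$r$ truncated SVD of $X$. Then $Y,E\in\mathcal K$ and $\|E\|_*=T(X)>0$. Fix a small $\rho\in(0,1)$, and consider the compact set of triples $(Y',t,s)$ with
$$Y'\in\mathcal K\cap\mathcal B(Y;\rho),\qquad\operatorname{rank}(Y')\le r,\qquad t,s\in[0,\rho].$$
By Weyl's inequality, $X'=Y'+(1-t)E\in\mathcal K$ satisfies the first part of (5). Our hypothesis thus gives

$$g(X')-\mu t\|E\|_*\ge g(X)\quad\text{whenever }\mathcal A(X')\in\mathcal D.\tag{8}$$

Let $(Y_j,t_j,s_j)$ minimize
$$f_j=g(X')-\mu t\|E\|_*+\frac j2\big\|\mathcal A\big(X'-X-s(X^0-X)\big)\big\|^2+\|Y'-Y\|_F^4+t^2+s^2.$$
The minimum is at most $f_j(Y,0,0)=g(X)$. Hence every accumulation point satisfies $\mathcal A(X')=\mathcal A(X+s(X^0-X))\in\mathcal D$, and by (8) it equals $(Y,0,0)$. So for large $j$, the matrix $Y_j$ has rank $r$ and the constraints involving $\rho$ are inactive. Put
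$$X_j=Y_j+(1-t_j)E,\qquad Z_j=j\,\mathcal A^*\mathcal A\big(X_j-X-s_j(X^0-X)\big).$$

Increasing $t$, increasing $s$, and rescaling $Y_j$ cannot decrease $f_j$. These three variations give
$$\langle\nabla g(X_j)+Z_j,E\rangle\le-\mu\|E\|_*+2t_j,$$
$$\langle Z_j,X^0-X\rangle\le2s_j,$$
$$\langle\nabla g(X_j)+Z_j,Y_j\rangle=o(1).$$
The first yields (a). Adding all three and using $Y_j+E\to X$ yields (c).

Now take a normalized flex at $Y_j=PQ^T$, and put $\Delta=\dot PQ^T+P\dot Q^T$ and $\Gamma=\dot P\dot Q^T$. Then
$$\mathcal A(\Delta)=0,\qquad\|\Delta\|_F^2\le4\|Y_j\|,\qquad\|\Gamma\|_*\le1.$$
For small $\tau$, both matrices
$$(P\pm\tau\dot P)(Q\pm\tau\dot Q)^T=Y_j\pm\tau\Delta+\tau^2\Gamma$$
are admissible values of $Y'$. Average the two increments of $f_j$, divide by $\tau^2$, and let $\tau\to0$. This gives
$$0\le\|\nabla g(X_j)\|+2L_g(X_j)\|Y_j\|+\langle Z_j,\Gamma\rangle+O(\|Y_j-Y\|_F^2).$$
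Since $L_g$ is upper semicontinuous and $\|Y_j\|\to\|X\|$, (b) follows. ∎

**Theorem 3.2.** *Assumption 2 implies Assumption 1, with the same $\kappa$, for every closed set $\mathcal D$.*

*Proof.* Suppose that (5) cannot be met near $X$, and apply Lemma 3.1 with $X^0=X$. Assumption 2 and (b) give $\kappa\|Z_j\|\le\beta+o(1)$. By (a), $\mu\le\beta_0+\beta/\kappa\le\Lambda_g(X)$. ∎

We next give two classes of constraints that satisfy Assumption 2.

**Proposition 3.3.** *In the rectangular case the following statements hold.*

*(i) Suppose that $\mathcal A$ lists the entries in a pattern $\Omega$ with at most $\delta$ entries in each row and column, where $1\le\delta<r/2$. Then Assumption 2 holds with $\kappa=1/\delta$.*

*(ii) Suppose that $\ell<rj$ and $\ell\le(m-j+1)(n-j+1)$ for some $j\le m$. Then almost every $\mathcal A$ satisfies Assumption 2 with some $\kappa>0$. If $\ell<r$, every $\mathcal A$ satisfies it with $\kappa=1$.*

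*Proof.* (i) Let $Z_{ik}$ be an entry of largest magnitude, so that $\|Z\|\le\delta|Z_{ik}|$. Choose a unit vector $w\in\mathbb R^r$ orthogonal to row $k'$ of $Q$ whenever $(i,k')\in\Omega$, and to row $i'$ of $P$ whenever $(i',k)\in\Omega$. Then
$$\dot P=e_iw^T,\qquad\dot Q=-\operatorname{sign}(Z_{ik})\,e_kw^T$$
is a normalized flex with $\langle Z,\dot P\dot Q^T\rangle=-|Z_{ik}|$.

(ii) Let $U_j,V_j$ hold $j$ leading left and right singular vectors of $Z$. Since $\ell<rj$, some $W\in\mathbb R^{j\times r}$ with $\|W\|_F=1$ makes $(U_jW,-V_jW)$ a flex. It satisfies $\langle Z,\dot P\dot Q^T\rangle\le-\sigma_j(Z)$. Taking $j=1$ proves the last claim. In general, the matrices of rank less than $j$ form an algebraic cone of codimension $(m-j+1)(n-j+1)$. Almost every $\ell$-dimensional subspace meets it only at zero, and compactness then gives $\sigma_j(Z)\ge\kappa\|Z\|$ on that subspace. ∎

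Correlation matrices violate Assumption 2, because $\operatorname{range}(\mathcal A^*)$ contains the identity. Part (c) of Lemma 3.1 handles them.

**Theorem 3.4.** *Let $\Omega$ be a symmetric pattern that contains the diagonal and has at most $\delta$ entries per row. Let*
$$\mathcal X=\{X\in\mathbb S^n_+:\ X_{ii}=1\ \forall i,\quad a_{ik}\le X_{ik}\le b_{ik}\ \forall(i,k)\in\Omega\},$$
*where $a_{ik}=b_{ik}$ is allowed. Suppose that some $X^0\in\mathcal X$ satisfies $X^0\succeq\alpha I$ with $\alpha>0$, and that $r\ge8\delta^2/\alpha$. Then Assumption 1 holds with $\kappa=\alpha/(4\delta n)$.*

*Proof.* Suppose that (5) cannot be met near $X$, and apply Lemma 3.1 with this $X^0$. Write $Z=Z_j$, $Y_j=PP^T$ and $\|Z\|_1=\sum_{i,k}|Z_{ik}|$. Since $Z$ is supported on $\Omega$, its entrywise sign has spectral norm at most $\delta$. Hence
$$S=X^0-(\alpha/\delta)\operatorname{sign}(Z)$$
is positive semidefinite, and $|S_{ik}|\le2$.

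Let $\Pi_i$ project $\mathbb R^r$ onto the orthogonal complement of the rows $k$ of $P$ with $(i,k)\in\Omega$. Then $\theta_{ik}=\operatorname{tr}(\Pi_i\Pi_k)/r$ lies in $[1-2\delta/r,1]$. Take $z\sim N(0,S)$ and an independent $w$ uniform on the unit sphere of $\mathbb R^r$. Let $\dot P$ have rows $z_i(\Pi_iw)^T$. Then $(\dot P,\dot P)$ is a flex, $\mathbf E\|\dot P\|_F^2\le2n$, and
$$\mathbf E\langle Z,\dot P\dot P^T\rangle=\sum_{i,k}Z_{ik}S_{ik}\theta_{ik}\le\langle Z,X^0\rangle-\Big(\frac\alpha\delta-\frac{4\delta}r\Big)\|Z\|_1\le\langle Z,X^0\rangle-\frac{\alpha}{2\delta}\|Z\|.$$

By (b) and homogeneity, the left side is at least $-2n\beta-o(1)$. Using (c) and $\|X\|_*=n$, we get
$$\limsup_j\|Z_j\|\le\frac{2\delta n}{\alpha}(2\beta+\beta_0).$$
Now (a) gives $\mu\le(8\delta n/\alpha)(\beta_0+L_g(X)\|X\|)=\Lambda_g(X)$. ∎

We close this section by showing that (7) is necessary and that (4) does fail.

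**Theorem 3.5.** *Consider the rectangular case. Suppose that Assumption 2 holds and that $\operatorname{range}(\mathcal A^*)$ contains a matrix $Z\ne0$ of rank at most $m-r$. Then there is a $b$ such that the following statements hold for $\mathcal D=\{b\}$.*

*(i) For each $\gamma\in(0,2]$ there is a coercive $g\in\mathscr H^\gamma$ with this property: if $\phi$ violates (7), then the unique global minimizer of (1) is not a local minimizer of (3) for any $\lambda>0$.*

*(ii) Near that minimizer, no bound $\operatorname{dist}(X,\mathcal F)\le C\,T(X)^p$ with $p>1/2$ holds on $\mathcal X$.*

*Proof.* Choose $U,V$ with $r$ orthonormal columns such that $U^TZ=0$ and $ZV=0$. Put $Y=UV^T$, $b=\mathcal A(Y)$ and $q(H)=\langle Z,HVU^TH\rangle$.

If $X=Y+H\in\mathcal F$ and $H$ is small, then $X=XV(U^TXV)^{-1}U^TX$. Therefore
$$0=\langle Z,Y\rangle=\langle Z,X\rangle=\langle Z,HV(I+U^THV)^{-1}U^TH\rangle,$$
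which gives

$$q(H)=O(\|H\|_F^3)\qquad\text{for }Y+H\in\mathcal F,\ H\to0.\tag{9}$$

Take the flex at $Y$ provided by Assumption 2, and put $\Delta=\dot PV^T+U\dot Q^T$. Then $q(\Delta)=\langle Z,\dot P\dot Q^T\rangle<0$. The matrices
$$X_t=Y+t\Delta=(U+t\dot P)(V+t\dot Q)^T-t^2\dot P\dot Q^T$$
lie in $\mathcal X$ and satisfy $T(X_t)\le t^2$. By (9), $\operatorname{dist}(X_t,\mathcal F)\ge ct$ for some $c>0$ and all small $t>0$. This proves (ii) at $Y$.

For (i), put $a=|q(\Delta)|/(2\|\Delta\|_F^2)$, $g(Y)=0$, and
$$g(Y+H)=\|H\|_F^{\gamma-2}\big(q(H)+a\|H\|_F^2\big)+K\|H\|_F^4\qquad(H\ne0).$$
The first term is positively homogeneous of degree $\gamma$ and infinitely differentiable away from zero. Hence $g\in\mathscr H^\gamma$. By (9), this term is positive at feasible points near $Y$ other than $Y$. For large $K$, the function $g$ is thus coercive and positive on $\mathcal F\setminus\{Y\}$. On the other hand,
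$$g(X_t)+\lambda\Phi(X_t)\le-a\|\Delta\|_F^\gamma\,t^\gamma+O(t^4)+\lambda m\,\phi(t^2).$$
If (7) fails, this is negative along a sequence $t\downarrow0$. ∎

**Remark 2.** A matrix $Z$ as in Theorem 3.5 exists for every nonempty pattern of entries. It also exists whenever $\operatorname{rank}(\mathcal A)>rn$, since $U^TZ=0$ consists of $rn$ linear equations. In these settings all six standard regularizers are exact for smooth coercive objectives. Among them, only $\ell_p$ with $p\le1/2$ is exact for all locally Lipschitz coercive objectives.

## 4 Exact penalization under Gaussian constraints

In this section $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le\ell}$, where the $A_i$ are independent standard Gaussian elements of $\mathbb E$. The following is our main result.

**Theorem 4.1.** *There are absolute constants $C_0,c_0>0$ such that the following holds in both the rectangular and the semidefinite case. Suppose that*

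$$C_0\left(\frac{r+\log n}{m}+\sqrt{\frac{\log n}{d}}\right)\le\epsilon<1,\qquad\ell\le(1-\epsilon)d.\tag{10}$$

*Then, with probability at least $1-e^{-c_0d}$, Assumption 2 holds with $\kappa=c_0\epsilon/\sqrt r$. On this event all results of Section 2 hold simultaneously for every set $\mathcal X$ of the form (2).*

**Remark 3.** The number of constraints is asymptotically optimal. If $\operatorname{rank}(\mathcal A)>d$, a dimension count gives a $b\in\mathcal A(\mathcal K)$ with no preimage of rank at most $r$ in $\mathcal K$. For $\mathcal D=\{b\}$, $g=\|\cdot\|_F^2$ and $\phi(t)=t$, problem (3) then has an infeasible minimizer for every $\lambda$.

We use three standard facts [8, 16]. All Gaussian vectors and matrices below are standard.

**(G1)** A Gaussian vector lies within distance $u$ of a given set of probability at least $1/2$, except with probability $e^{-u^2/2}$. A 1-Lipschitz function of it exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.

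**(G2)** For $p\ge k$, the singular values of a Gaussian $p\times k$ matrix lie within $\sqrt k+u$ of $\sqrt p$, except with probability $2e^{-u^2/2}$.

**(G3)** If $\Theta$ is symmetric and $G$ is Gaussian with $k$ columns, then with probability at least $0.99$,
$$\|G^T\Theta G-(\operatorname{tr}\Theta)I\|\le C(\sqrt k\,\|\Theta\|_F+k\|\Theta\|).$$
This is the Hanson–Wright inequality applied on a $1/4$-net of the sphere.

The proof of Theorem 4.1 is a union bound over $e^{O(d\log n)}$ cases. The next two lemmas supply the very small failure probabilities that it needs.

**Lemma 4.2.** *For every $a\in(0,1)$ there is a $c>0$ with the following property. Let $1/c\le h\le k\le p$. Let $\Theta\in\mathbb S^p$ have at least $h$ eigenvalues not exceeding $-a$, and suppose that*
$$\|\Theta\|\le1,\qquad|\operatorname{tr}\Theta|\le c\sqrt k\,\|\Theta\|_F.$$
*Then, except with probability $e^{-ckh}$, a uniformly random $k$-dimensional subspace of $\mathbb R^p$ contains a subspace of dimension at least $ch$ on which $x^T\Theta x\le-c(k/p)\|x\|^2$.*

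*Proof.* Constants in this proof depend only on $a$, and $c$ is chosen last. Realize the random subspace as the range of a Gaussian $p\times k$ matrix $G$. Put $S=G^T\Theta G$, $N=\|\Theta\|_F^2$ and $\nu=\max(k,N)$. Call $G$ *good* if $\|G\|\le C\sqrt p$, $\|\Theta G\|\le C\sqrt\nu$, and

$$S\text{ has at least }c_1h\text{ eigenvalues not exceeding }-c_1\sqrt{k\nu}.\tag{11}$$

We claim that $G$ is good with probability at least $1/2$. Each random estimate used for this claim fails with probability at most $0.01$. The two norm bounds follow from (G3) applied to $I$ and $\Theta^2$. For (11) we consider two cases.

Case 1) $k\le N$. By (G3), $\|S\|\le C\sqrt{kN}$. Split the columns of $G$ into nearly equal groups $G_1,G_2$. Chebyshev's inequality, applied to $\|\Theta G_2\|_F^2$ and then conditionally on $G_2$, gives
$$\|S\|_F^2\ge\|G_1^T\Theta G_2\|_F^2\ge k^2N/20.$$
Hence $\|S\|_*\ge\|S\|_F^2/\|S\|\ge c_2k\sqrt{kN}$. The trace of $S$ has mean $k\operatorname{tr}\Theta$ and variance $2kN$, so it is at most $c_2k\sqrt{kN}/2$ when $c$ is small. The negative eigenvalues of $S$ thus sum to at most $-c_2k\sqrt{kN}/4$. Each has magnitude at most $C\sqrt{kN}$. Therefore a fixed fraction of the $k$ eigenvalues lie below $-c_2\sqrt{kN}/8$, which gives (11).

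Case 2) $k>N$. Let $j=\lfloor\theta h\rfloor$ for a small constant $\theta$. In an eigenbasis write $\Theta=\Theta_1\oplus\Theta_2$ with $\Theta_1\preceq-aI_j$, and split the rows of $G$ accordingly into $G_1,G_2$. By (G2), $\sigma_j(G_1)\ge\sqrt k/2$. The row space of $G_1$ is independent of $G_2$, and $\operatorname{tr}\Theta_2\le ck+j$. By (G3), all unit vectors $x$ in this row space satisfy
$$x^TSx\le-ak/4+ck+j+C(\sqrt{jk}+j)\le-ak/8.$$
This gives (11) and proves the claim.

Now fix a small constant $\eta$. By (G1), except with probability $e^{-\eta^2c_1kh/4}$, we can write $G=G'+R$ with $G'$ good and $\|R\|_F^2\le\eta^2c_1kh/2$. At most $c_1h/2$ singular values of $R$ exceed $\eta\sqrt k$. Intersect the eigenspace in (11) for $G'$ with the orthogonal complement of the corresponding right singular vectors. The resulting subspace has dimension at least $c_1h/2$, and its unit vectors satisfy
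$$x^TG^T\Theta Gx\le-c_1\sqrt{k\nu}+2C\eta\sqrt{k\nu}+\eta^2k\le-c_1k/2$$
and $\|Gx\|\le(C+1)\sqrt p$. Its image under $G$ is the required subspace. ∎

**Lemma 4.3.** *Let $J$ be a Gaussian $\ell\times p$ matrix, where $\ell+k\le p\le d$, $d\ge3$ and $k\ge1$. For each $j\ge1$, except with probability $e^{-jk}$, fewer than $j$ of the $\ell$ singular values of $J$ are at most $d^{-3}$.*

*Proof.* Otherwise there is a $j$-dimensional subspace on which $\|J^Tw\|\le d^{-3}\|w\|$. Take a basis matrix of this subspace, and let $I$ index a $j\times j$ minor of largest magnitude. By Cramer's rule, the subspace has a basis that restricts to the identity on $I$ and has all entries in $[-1,1]$. So each row of $J$ indexed by $I$ is within $\sqrt\ell\,d^{-3}\le d^{-2}$ of the span of the rows outside $I$.

For a fixed $I$, conditionally on the rows outside $I$, these $j$ distances are independent norms of Gaussian vectors of dimension at least $k$. Each is at most $d^{-2}$ with probability at most $d^{-2k}$. Summing over $I$ gives the bound $d^{\,j-2jk}\le e^{-jk}$. ∎

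*Proof of Theorem 4.1.* Below, $c$ and $C$ are positive absolute constants that do not depend on $C_0$. Put $k=\lfloor\epsilon d/2\rfloor$. Since $rn/2\le d\le2rn$, condition (10) with $C_0$ large makes

$$\frac mr,\qquad\frac k{r^2},\qquad\frac{k\min(k,m)}{d\log n}\tag{12}$$

as large as we wish.

*Step 1: bounds on all multipliers.* Call $Z\in\mathbb E$ *regular* if
$$\sum_{i\le r}\sigma_i(Z)^2\le C_1d,\qquad mn/8\le\|Z\|_F^2\le4n^2,$$
and, in the semidefinite case, $|\operatorname{tr}Z|\le C_1\sqrt{nd}$. For a suitable absolute $C_1$, the matrix $\mathcal A^*y$ is regular for all unit vectors $y$, except with probability $4e^{-d/2}$.

To see this, consider the supremum of $\langle\mathcal A^*y,W\rangle$ over unit $y$ and matrices $W$ with $\operatorname{rank}(W)\le r$ and $\|W\|_F=1$. By Chevet's inequality [16], its mean is at most $C(\sqrt\ell+\sqrt r\,\mathbf E\|A_1\|)\le C\sqrt d$. So (G1) gives the first bound. The second follows from (G2). The third follows from (G1), since $\sup_y\operatorname{tr}(\mathcal A^*y)=\|\mathcal A(I)\|$.

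*Step 2: a single quadratic form.* Consider parameters $\omega=(U,V,D,y)$, where $U,V$ have $r$ orthonormal columns, $D$ is a nonnegative diagonal $r\times r$ matrix with $\|D\|=1$, and $y\in\mathbb R^\ell$ is a unit vector. Define
$$\mathcal H_\omega=\{W_1V^T+UW_2^T:\ U^TW_1=0,\ V^TW_2=0\},\qquad q_\omega(\Delta)=\langle\mathcal A^*y,\Delta VDU^T\Delta\rangle.$$
In the semidefinite case we require $V=U$ and $W_2=W_1$. On $\mathcal H_\omega$ we have
$$\|\Delta\|_F^2=\|W_1\|_F^2+\|W_2\|_F^2,\qquad q_\omega(\Delta)=\langle\mathcal A^*y,W_1DW_2^T\rangle.$$

Fix $\omega$, condition on $Z=\mathcal A^*y$, and suppose that $Z$ is regular. Let $\Pi_1$ project onto the orthogonal complement of the columns of $U$ and $r$ leading left singular vectors of $Z$. Define $\Pi_2$ in the same way from $V$ and right singular vectors, with $\Pi_2=\Pi_1$ in the semidefinite case. The conditions $W_i=\Pi_iW_i$ define a subspace $\mathcal H'\subseteq\mathcal H_\omega$ whose dimension lies between $d-3r^2$ and $d$.

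Put $Z'=\Pi_1Z\Pi_2$. Then $\|Z'\|\le\sigma_{r+1}(Z)\le\sqrt{2C_1n}$. The matrix $Z-Z'$ has rank at most $4r$ and is orthogonal to $Z'$, so
$$\|Z-Z'\|_F^2\le\sum_{i\le4r}\sigma_i(Z)^2\le4C_1d.$$
By (12), $\|Z'\|_F^2\ge mn/10$, and hence $\|Z'\|_*\ge cm\sqrt n$. It follows that $Z'$ has at least $cm$ singular values above $c\sqrt n$. In the semidefinite case $|\operatorname{tr}Z'|\le Cn\sqrt r\le\|Z'\|_*/2$, so $Z'$ has at least $cn$ eigenvalues below $-c\sqrt n$.

Apart from zeros, the eigenvalues of $q_\omega$ on $\mathcal H'$ are $\pm D_{ii}\sigma_{i'}(Z')/2$ in the rectangular case. In the semidefinite case they are the products of $D_{ii}/2$ with the eigenvalues of $Z'$. Let $\Theta$ represent $q_\omega/\sqrt{2C_1n}$ on $\mathcal H'$. Then $\|\Theta\|\le1$, and $\Theta$ has at least $cm$ eigenvalues below $-a$ for an absolute $a>0$. Its trace is zero in the rectangular case. In the semidefinite case,
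$$\frac{|\operatorname{tr}\Theta|}{\|\Theta\|_F}=\frac{\operatorname{tr}D}{\|D\|_F}\cdot\frac{|\operatorname{tr}Z'|}{\|Z'\|_F}\le Cr.$$
By (12), Lemma 4.2 applies with $h=\min(k,\lfloor cm\rfloor)$.

The map $(I-yy^T)\mathcal A$ is independent of $Z$. Its kernel in $\mathcal H'$ is therefore a uniformly random subspace, of dimension at least $d-3r^2-\ell\ge k$. Apply Lemma 4.2 to a random $k$-dimensional subspace of this kernel, and then impose the one remaining equation $\langle Z,\Delta\rangle=0$. Separately, apply Lemma 4.3 to the restriction of $\mathcal A$ to $\mathcal H_\omega$.

With $j=\lceil c_3h\rceil$ for a small absolute $c_3$, we obtain the following. Except with probability $2e^{-ckh}$, either $\mathcal A^*y$ is not regular or both of these properties hold:

**(P1)** Some $j$-dimensional subspace $\mathcal N\subseteq\mathcal H_\omega\cap\ker\mathcal A$ satisfies $q_\omega(\Delta)\le-c\epsilon\sqrt n\,\|\Delta\|_F^2$ for all $\Delta\in\mathcal N$.

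**(P2)** Fewer than $j$ of the $\ell$ singular values of $\mathcal A|_{\mathcal H_\omega}$ are at most $n^{-6}$.

For (P2) we used $d\le n^2$.

*Step 3: all quadratic forms.* The parameters lie in a ball of radius $2\sqrt r$ in a Euclidean space of dimension at most $7d$. The parameter set thus contains an $n^{-10}$-net of size at most $e^{Cd\log n}$. By Step 1, (12) and a union bound, with probability at least $1-5e^{-d/2}$ all the matrices $\mathcal A^*y$ are regular and (P1) and (P2) hold throughout the net. We work on this event, where $\|\mathcal A\|\le2n$.

Let $\tilde\omega$ be any parameter and $\omega$ a nearest point of the net. The orthogonal projection onto $\mathcal H_\omega$ is
$$\mathcal P(\Delta)=(I-UU^T)\Delta VV^T+UU^T\Delta(I-VV^T).$$
So the projection $\tilde{\mathcal P}$ onto $\mathcal H_{\tilde\omega}$ satisfies $\|\tilde{\mathcal P}-\mathcal P\|\le Cn^{-10}$. By (P2), fewer than $j$ singular values of $\mathcal A\tilde{\mathcal P}$ are at most $n^{-6}/2$.

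Since $\dim\mathcal N=j$, we can choose $\Delta\in\mathcal N$ with $\|\Delta\|_F=1$ such that $\mathcal A\tilde{\mathcal P}\Delta$ is orthogonal to the corresponding left singular vectors. As $\|\mathcal A\tilde{\mathcal P}\Delta\|\le Cn^{-9}$, there is a $\Delta'\in\mathcal H_{\tilde\omega}$ with $\mathcal A\Delta'=\mathcal A\tilde{\mathcal P}\Delta$ and $\|\Delta'\|_F\le Cn^{-3}$. Then
$$\tilde\Delta=\tilde{\mathcal P}\Delta-\Delta'\in\mathcal H_{\tilde\omega}\cap\ker\mathcal A,\qquad\|\tilde\Delta-\Delta\|_F\le Cn^{-3}.$$
Consequently $|q_{\tilde\omega}(\tilde\Delta)-q_\omega(\Delta)|\le Cn^{-2}$. Since $\epsilon\sqrt n\ge n^{-1/2}$ and $n$ is large, (P1) gives

$$q_{\tilde\omega}(\tilde\Delta)\le-c\epsilon\sqrt n\,\|\tilde\Delta\|_F^2,\qquad\tilde\Delta\neq0.\tag{13}$$

*Step 4: the flex.* Let $Y=U\Sigma V^T\in\mathcal K$ have rank $r$. By homogeneity it suffices to treat $Z=\mathcal A^*y$ with $\|y\|=1$. Apply (13) with $D=\sigma_r(Y)\Sigma^{-1}$, and scale $\tilde\Delta=W_1V^T+UW_2^T$ so that $\|\tilde\Delta\|_F^2=2\sigma_r(Y)$. Put $\dot P=W_1\Sigma^{-1/2}$ and $\dot Q=W_2\Sigma^{-1/2}$. Then $\dot PQ^T+P\dot Q^T=\tilde\Delta$, and $(\dot P,\dot Q)$ is a normalized flex. Since $\|Z\|\le\sqrt{2C_1rn}$,
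$$\langle Z,\dot P\dot Q^T\rangle=\frac{q_{\tilde\omega}(\tilde\Delta)}{\sigma_r(Y)}\le-2c\epsilon\sqrt n\le-\frac{c_0\epsilon}{\sqrt r}\|Z\|.$$
This proves Assumption 2. The last claim follows from Theorem 3.2. ∎

We finally compare partial and full regularization on a random linear system.

**Theorem 4.4.** *Consider the rectangular case with $m=n\to\infty$, $\ell/n\to\infty$ and $\ell/n^2\to0$. Let $b\ne0$ be deterministic, let $\mathcal X=\{X:\mathcal A(X)=b\}$, and let $r_*$ be the least rank in $\mathcal X$. There is a deterministic $r=(1+o(1))\ell/(2n)$ such that, for each fixed $K$, the following statements hold with probability tending to one.*

*(i) Every local minimizer of $\sum_{i>r}\sigma_i(X)$ on $\mathcal X$ has rank at most $r$, and $r_*\le r\le(1+o(1))r_*$. If $\ell=o(n^{3/2})$, then $r\le r_*+1$.*

*(ii) Every minimizer of $\|X\|_*$ on $\mathcal X$ has rank greater than $K\ell/n$.*

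*Proof.* (i) Let $r_0$ be the least integer with $r_0(2n-r_0)\ge\ell$. Then $r_0=(1+o(1))\ell/(2n)$. The image under $\mathcal A$ of the matrices of rank below $r_0$ is a cone of measure zero in $\mathbb R^\ell$. By rotation invariance, it almost surely misses $b$. So $r_*\ge r_0$.

Condition (10) holds for $r=\lceil(1+\eta)r_0\rceil$ and a suitable $\epsilon$ if $\eta\to0$ slowly enough. If $\ell=o(n^{3/2})$, it holds for $r=r_0+1$ and $\epsilon=1/(2r)$. Now apply Theorem 4.1, Theorem 2.2, and Theorem 2.1(ii) with $g=0$.

(ii) By rotation invariance and scaling, assume that $b=e_1$. Put $\mathcal L=\{X:\langle A_i,X\rangle=0\ \forall i\ge2\}$. After scaling, a nuclear norm minimizer attains
$$v=\max\{\langle A_1,X\rangle:\ X\in\mathcal L,\ \|X\|_*=1\}.$$

We first bound $v$ from below. Let $j=\lceil4\sqrt\ell\rceil=o(n)$, and let $U_j,V_j$ hold $j$ leading singular vectors of $A_1$. The set $\{S\in\mathbb S^j:U_jSV_j^T\in\mathcal L\}$ is a uniformly random subspace of codimension at most $(\dim\mathbb S^j)/8$. The cone $\mathbb S^j_+$ has statistical dimension $(\dim\mathbb S^j)/2$. By [2, Theorem I], the two intersect nontrivially with probability tending to one. The Marchenko–Pastur law then gives
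$$v\ge\sigma_j(A_1)\ge(2-o(1))\sqrt n.$$

Next let
$$\mathcal S=\{X:\|X\|_*=1,\ \operatorname{rank}(X)\le K\ell/n\},\qquad\mathcal Y=\{(1,y')\in\mathbb R^\ell:\|y'\|=\theta\},$$
where $\theta=1/(2\sqrt K)$. Gordon's comparison theorem, in the form [15, Theorem 3], states that
$$\mathbf P\Big[\max_{X\in\mathcal S}\min_{y\in\mathcal Y}\langle y,\mathcal A(X)\rangle>t\Big]\le2\,\mathbf P\Big[\max_{X\in\mathcal S}\min_{y\in\mathcal Y}\big(\|y\|\langle G,X\rangle+\|X\|_F\langle\xi,y\rangle\big)\ge t\Big],$$
where $G$ and $\xi=(\xi_1,\xi')$ are independent Gaussians. On $\mathcal S$ we have $\sqrt{n/(K\ell)}\le\|X\|_F\le1$. With probability tending to one, the max–min on the right is therefore at most
$$\sqrt{1+\theta^2}\,\|G\|+|\xi_1|-\theta\|\xi'\|\sqrt{\frac n{K\ell}}\le\Big(2-\frac1{4K}+o(1)\Big)\sqrt n.$$
For $X\in\mathcal L$ and $y\in\mathcal Y$ we have $\langle y,\mathcal A(X)\rangle=\langle A_1,X\rangle$. Hence, with probability tending to one, no point of $\mathcal S\cap\mathcal L$ attains $v$. ∎

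## 5 Concluding remarks

Partial regularization can be exact, for both local and global minimizers, on constraint sets that have no Lipschitz error bound. For smooth objectives the curvature of the set of low-rank matrices is enough. Gaussian constraints leave enough of this curvature until their number reaches the dimension of that set, to first order.

Our results concern underdetermined constraints, and say nothing about the recovery of a planted matrix from more than $d$ measurements. They also concern local minimizers, so they do not exclude infeasible first-order stationary points of (3). We do not know whether the factor $\sqrt r/\epsilon$ in the penalty threshold is optimal, or whether the term $r/m$ in (10) is needed in the rectangular case.

## References

[1] A. A. Agrachev and A. V. Sarychev. Abnormal sub-Riemannian geodesics: Morse index and rigidity. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 13(6):635–690, 1996.

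[2] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 3(3):224–294, 2014.

[3] A. V. Arutyunov. Smooth abnormal problems in extremum theory and analysis. *Russian Math. Surveys*, 67(3):403–457, 2012.

[4] S. Bi and S. Pan. Error bounds for rank constrained optimization problems and applications. *Oper. Res. Lett.*, 44(3):336–341, 2016.

[5] N. Boumal, V. Voroninski, and A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.*, 73(3):581–608, 2020.

[6] R. Chen, D. Sun, and L. Zhang. On error bounds for rank-constrained affine matrix sets. arXiv:2510.01709, 2025.

[7] Y. Gao and D. Sun. A majorized penalty approach for calibrating rank constrained correlation matrix problems. Technical report, National University of Singapore, 2010.

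[8] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[9] T. Liu, Z. Lu, X. Chen, and Y.-H. Dai. An exact penalty method for semidefinite-box constrained low-rank matrix optimization problems. *IMA J. Numer. Anal.*, 40(1):563–586, 2020.

[10] Z. Lu, X. Li, and S. Xiang. Exact penalization for cardinality and rank constrained optimization problems via partial regularization. Manuscript, 2021, revised 2022.

[11] A. Montanari and E. Subag. On Smale's 17th problem over the reals. arXiv:2405.01735, 2024.

[12] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23(2):339–358, 1998.

[13] Y. Qian, S. Pan, and Y. Liu. Calmness of partial perturbation to composite rank constraint systems and its applications. arXiv:2102.10373, 2022.

[14] B. Recht, M. Fazel, and P. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.*, 52(3):471–501, 2010.

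[15] C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. In *Proceedings of the 28th Conference on Learning Theory*, 2015.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] J. Wang, N. Xiao, and X. Liu. Exact smooth penalty method for bounded-rank optimization problem coupled with equality constraints. arXiv:2612.16257, 2026.
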